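# Nonfundamentalness in Time-Varying Vector Moving Average (∞) Models: Nonparametric Dating and Testing with Gaussian Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a time-varying vector moving average (VMA) model, a root of the determinant can drift across the unit circle, so the shocks may be fundamental at some dates and not at others. The local spectral density does not show which way the root moves, and with Gaussian shocks higher moments add nothing. This paper shows that the direction can nevertheless be learned from one sample path. For models of any fixed dimension and infinite order, with unknown coefficients of smoothness $s>1$, we consistently estimate every change in the number of nonfundamental roots. We find that (i) the minimax rate for dating a crossing is $(T\log T)^{-1/2}$, (ii) the minimax probability of mistaking its direction is of exact order $(\log\log T/\log T)^{1/2}$, and (iii) uniform consistency is impossible if $s=1$, or if the crossing is at frequency zero and the mean is unknown.

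## 1 Introduction

A structural vector autoregression (VAR) recovers the economic shocks only if the underlying moving average is fundamental, that is, if its determinant has no root inside the unit disc. In a stationary Gaussian model this condition cannot be tested, because a root can be reflected in the unit circle without changing the law of the data (Lippi and Reichlin, 1994). Existing methods therefore use non-Gaussian shocks (Chen, Choi and Escanciano, 2017; Gouriéroux, Monfort and Renne, 2020) or additional variables (Forni and Gambetti, 2014).

Yan, Gao and Peng (2020) introduce a class of time-varying VMA(∞) models and analyse it through a time-varying Beveridge–Nelson (BN) decomposition. Their class does not restrict the roots, whereas their impulse response theory covers stable time-varying VARs, which are fundamental at every date. A member of the larger class can start out fundamental and cease to be so. This raises a question with no stationary counterpart: can Gaussian data tell when a root crosses the circle, and in which direction?

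The likelihood theory of locally stationary processes keeps the spectrum away from zero (Dahlhaus, 2000), and so excludes crossings. Work on moving average unit roots (Davis and Song, 2011) and on spectral estimation at a zero (Paparoditis and Politis, 2012) concerns stationary series. Nonstationarity is known to help identification elsewhere. Tong, Xu and Kailath (1994) recover phase from cyclostationarity, and Du and Xiang (2020) infer causal order from time-varying filters. Hallin (1984) describes all moving averages with a given nonstationary covariance function. In our problem, however, the competing covariances differ only by $O(1/T)$, which is far below the error of a nonparametric covariance estimator.

Our starting point comes from numerical analysis. Trefethen and Chapman (2004) show that a Toeplitz matrix with slowly varying diagonals has a localized approximate null vector at a zero of its symbol when a "twist" has the right sign. Basak, Paquette and Zeitouni (2019) analyse the resulting small singular values. Proposition 2.3 below is a vector version of that construction. The statistical difficulty is that the null vector is useful only if its location is known to within $o(T^{-1/2})$, which is better than the usual parametric rate.

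The paper makes three contributions. First, we show that this accuracy is available nonparametrically, by averaging a kernel estimator over a logarithmic number of bandwidths. Second, we obtain a consistent test of direction, and hence a way to refute fundamentalness with Gaussian data. Third, we prove matching lower bounds and show that the smoothness and trend conditions cannot be dropped. We know of no earlier result on either the dating or the testing problem.

Section 2 describes crossings, Section 3 gives the procedures and their theory, Section 4 gives the lower bounds, and Section 5 concludes. Appendix A proves the main results using the lemmas of Appendix B.

We use the following notation: $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ the operator norm; $^*$ is the conjugate transpose and $\mathrm i=\sqrt{-1}$; $\|\cdot\|_{C^s}$ is the Hölder norm; $c$ and $C$ are positive constants that may change from line to line and depend only on the model class and the tuning choices. Finally,
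$$\tau_t=t/T,\qquad n=\sqrt T,\qquad \ell=\log T,\qquad \rho_T=(\log\ell/\ell)^{1/2}.$$

## 2 Root Crossings in Time-Varying VMA(∞)

We observe the $d$-dimensional process
$$x_t=\mu(\tau_t)+\sum_{j=0}^\infty B_j(\tau_t)\epsilon_{t-j},\qquad t=1,\dots,T,\tag{2.1}$$
where the real $d\times d$ matrix functions $B_j$ are unknown. For $p=(\tau,\lambda)\in[0,1]\times\mathbb R/2\pi\mathbb Z$, put
$$B(p)=\sum_{j\ge0}B_j(\tau)e^{-\mathrm ij\lambda},\qquad D(p)=\det B(p),\qquad f(p)=B(p)B(p)^*.$$
Thus $f/2\pi$ is the local spectral density. Derivatives in $\tau$ and $\lambda$ are written $\partial_1$ and $\partial_2$.

Let $N(\tau)$ count the roots of $\det\sum_jB_j(\tau)z^j$ in $|z|<1$, with multiplicity. The model is *fundamental at $\tau$* if $N(\tau)=0$. A zero of $D$ is called a *crossing*.

### 2.1 Examples and Basic Properties

**Example 1.** Let $x_t=(1-\tau_t)\epsilon_t-\tau_t\epsilon_{t-1}$. The root enters the disc at $\tau=1/2$. The $T+1$ variables $x_0,\dots,x_T$ involve only $T$ shocks, and indeed $\sum_{t=0}^T\binom Ttx_t=0$.

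**Example 2.** Let $x_t=\tau_t\epsilon_t-(1-\tau_t)\epsilon_{t-1}$. The root leaves the disc at $\tau=1/2$. The function $f$ is the same as in Example 1, but every eigenvalue of the covariance matrix is at least $1/T$ (Lemma B.3).

Both examples cross at frequency zero, where the long-run matrix $\sum_jB_j(\tau)$ of the BN decomposition is singular. Replacing $x_t$ by $(-1)^tx_t$ moves the crossing to frequency $\pi$.

For the general theory, fix $s\in[1,2]$, $M<\infty$ and $c_0>0$.

**Assumption 1.** The $\epsilon_t$ are i.i.d. $N(0,I_d)$.

**Assumption 2.** $\sum_{j\ge0}(1+j)^s\|B_j\|_{C^s}\le M$.

**Assumption 3.** The set $\mathcal Z$ of crossings, possibly empty, has all its dates in $[c_0,1-c_0]$. Its points are at least $c_0$ apart, and $|D(p)|\ge c_0\min\{1,\operatorname{dist}(p,\mathcal Z)\}$.

**Assumption 4.** Either (a) $\mu=0$, or (b) $\|\mu\|_{C^2}\le M$ and all crossing frequencies are at distance at least $c_0$ from zero.

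Let $\mathcal P_s$ denote the resulting class of models, under either (a) or (b). Assumption 1 removes all information in higher cumulants. Assumption 3 says that roots on the circle are simple and pass through it at positive speed. Assumption 4 is discussed in Section 4.

At a crossing $p_0=(\tau_0,\lambda_0)$, define
$$\kappa_0=\frac{\partial_1D(p_0)}{\mathrm i\,\partial_2D(p_0)},\qquad \sigma=\sigma(p_0)=\operatorname{sign}\operatorname{Re}\kappa_0 .$$
We call $p_0$ an *entry* if $\sigma=1$ and an *exit* if $\sigma=-1$.

**Proposition 2.1.** *Consider a model in $\mathcal P_s$.*

1. *If $\tau$ is not a crossing date, then $N(\tau)-N(0)=\sum_{p_0\in\mathcal Z:\,\tau_0<\tau}\sigma(p_0)$.*
2. *Another model of the form (2.1) has the same law and root count $N(\cdot)+1$.*

The level of $N$ is therefore not identified, and our target is $N(\cdot)-N(0)$.

### 2.2 On the Local Decomposition

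Here and in Section 3 we take $1<s\le3/2$. Larger values are covered by using $s=3/2$. Let $\mathbb S(a)$ be the set of $p$ with $\tau\in[a,1-a]$ and, in case (b), with $\lambda$ at distance at least $a$ from zero. For a window $\phi$ and $y_t=(t-T\tau)/n$, set
$$J_\phi(p)=n^{-1/2}\sum_{t=1}^T\phi(y_t)e^{-\mathrm i\lambda t}x_t,\qquad Z_\phi(p)=n^{-1/2}\sum_{t\in\mathbb Z}\phi(y_t)e^{-\mathrm i\lambda t}\epsilon_t .$$
We write $y\phi$ for the window $y\mapsto y\phi(y)$. The next result is a BN decomposition at frequency $\lambda$, carried one order beyond its leading term.

**Proposition 2.2.** *Uniformly over $\mathcal P_s$, over $p\in\mathbb S(c_0/4)$ and over $\phi$ in any bounded subset of the Schwartz space,*
$$J_\phi=BZ_\phi+n^{-1}\big(\partial_1B\,Z_{y\phi}+\mathrm i\,\partial_2B\,Z_{\phi'}\big)+R_\phi,\qquad E\|R_\phi\|^2\le Cn^{-2s}.$$

At a crossing, $B(p_0)$ has rank $d-1$. Let $\beta$ and $\gamma$ be unit vectors with $\beta^*B(p_0)=0$ and $B(p_0)\gamma=0$. Let $Q$ be the symmetric $2\times2$ matrix with $\det f(p_0+q)=q^\top Qq+o(\|q\|^2)$, and put
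$$\kappa=\frac{\sqrt{\det Q}-\mathrm iQ_{12}}{Q_{22}},\qquad \zeta=\{f(p_0)+\beta\beta^*\}^{-1}\{\partial_1f(p_0)+\mathrm i\bar\kappa\,\partial_2f(p_0)\}\beta.\tag{2.2}$$
The parameter $\theta_0=(p_0,\beta,\kappa,\zeta)$ is determined by $f$, up to a common phase of $\beta$ and $\zeta$. With $\phi_\kappa(y)=e^{-\kappa y^2/2}$, define for any $\theta=(p,\beta',\kappa',\zeta')$
$$W(\theta)=n\,\beta'^*J_{\phi_{\kappa'}}(p)-\zeta'^*J_{y\phi_{\kappa'}}(p).$$

**Proposition 2.3.** *There is a number $w$ with $c\le|w|\le C$ such that*
$$W(\theta_0)=(1-\sigma)\,w\,\gamma^*Z_{y\phi_\kappa}(p_0)+R,\qquad E|R|^2\le Cn^{2-2s}.$$

Although its weights depend only on $f$, the variable $W(\theta_0)$ is negligible at an entry and nondegenerate at an exit.

## 3 Inference on Crossings

### 3.1 Estimation Method and Asymptotic Theory

Let $g$ be a real, even, $C^\infty$ window supported on $[-1,1]$ with $\int g^2=1$. Let $K$ be a radial $C^\infty$ probability density supported on the unit disc. Define
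$$\hat f_h(p)=\int K(q)\,J_g(p+hq)J_g(p+hq)^*\,dq .$$
With $\nu=(s-1)/(2s+1)$, we use the bandwidths $h_k=2^kn^{-1+\nu}$ for $k=1,\dots,m=\lfloor\nu\log_2n\rfloor$.

**Step 1.** Among the $p\in\mathbb S(c_0/2)$ at which the smallest eigenvalue of $\hat f_{h_1}(p)$ is at most $\ell^{-4}$, choose a maximal set of points at mutual distance at least $1/\ell$. Apply the remaining steps to each chosen point $\tilde p$.

**Step 2.** Let $(\hat p_k,\hat v_k)$ minimize $v^*\hat f_{h_k}(p)v$ over $\|p-\tilde p\|\le1/\ell$ and $\|v\|=1$. Set $\hat p=(\hat\tau,\hat\lambda)=m^{-1}\sum_k\hat p_k$, and let $\hat\beta$ be a leading unit eigenvector of $m^{-1}\sum_k\hat v_k\hat v_k^*$.

**Theorem 3.1.** *Let $s>1$, let $T$ be large and let $1\le\eta\le\ell$. For every model in $\mathcal P_s$, with probability at least $1-Ce^{-\eta}$, the points $\hat p$ correspond one-to-one to the crossings, and each satisfies*
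$$\|\hat p-p_0\|+\min_{|u|=1}\|u\hat\beta-\beta\|\le C\Big(\frac{\eta}{T\log T}\Big)^{1/2}.$$

The rate does not depend on $s$. Near a crossing, the noise in the relevant direction of the periodogram shrinks with the signal, so every bandwidth in the range has an error of order $T^{-1/2}$. Errors at distant bandwidths are almost uncorrelated, and averaging gains the factor $\sqrt{\log T}$.

### 3.2 Direction of a Crossing

**Step 3.** Let $r=e^{-\sqrt\ell}$ and $\hat f=\hat f_{h_1}$. Let the symmetric matrix $\hat Q$ solve $q^\top\hat Qq=r^{-2}\det\hat f(\hat p+rq)$ for $q=(1,0),(0,1),(1,1)$. Estimate $f(p_0)$ by $\hat f(\hat p)$, and $\partial_if(p_0)$ by the difference quotient of $\hat f$ at $\hat p$ with step $r$. Substituting these and $\hat\beta$ in (2.2) gives $\hat\theta=(\hat p,\hat\beta,\hat\kappa,\hat\zeta)$.

**Step 4.** Let $d_T$ be the Euclidean distance in the coordinates $(np,n\beta,\kappa,\zeta)$. Set $\hat\sigma=1$ if
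$$\min\{|W(\theta)|:\ d_T(\theta,\hat\theta)\le C_*\rho_T\}\le1/\ell .$$
Otherwise, or if $\hat\theta$ is undefined, set $\hat\sigma=-1$.

**Theorem 3.2.** *Let $s>1$ and let the constant $C_*$ be sufficiently large. The following hold uniformly over $\mathcal P_s$ for large $T$.*

1. *With probability at least $1-C\rho_T$, the conclusion of Theorem 3.1 holds with $\eta=\log\ell$, and $\hat\sigma=\sigma$ at every crossing.*
2. *If no crossing has frequency $0$ or $\pi$, the bound improves to $1-C\rho_T^2$.*
3. *Replace Assumption 1 by the requirement that all shock coordinates be independent, with mean zero, variance one and sub-Gaussian norm at most $M$. Then Theorem 3.1 still holds, and part 1 holds with $1-C\rho_T^{2/3}$.*

Put $\hat N(\tau)=\sum_{\hat\tau<\tau}\hat\sigma$, and let $\mathcal T$ be the set of dates farther than $T^{-1/2}$ from every $\hat\tau$. Proposition 2.1 and the inequality $N\ge0$ give the following.

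**Corollary 3.1.** *With probability at least $1-C\rho_T$, simultaneously for all $\tau\in\mathcal T$,*
$$\hat N(\tau)=N(\tau)-N(0)\qquad\text{and}\qquad N(\tau)\ge\hat N(\tau)-\min_{\mathcal T}\hat N .$$

One may therefore reject fundamentalness at $\tau\in\mathcal T$ when $\hat N(\tau)>\min_{\mathcal T}\hat N$. The size of this test tends to zero. At a fixed non-crossing date, its power tends to one whenever $N$ is smaller at some other non-crossing date.

## 4 Lower Bounds

In this section $M$ is sufficiently large, $c_0$ is sufficiently small and $T$ is large. Let $\mathcal P_s'$ consist of the models in $\mathcal P_s$ with exactly one crossing. Infima run over all procedures.

**Theorem 4.1.** *For every $d\ge1$ and $s\in[1,2]$,*

1. $\inf_{\check\tau}\sup_{\mathcal P'_s}\Pr\{|\check\tau-\tau_0|\ge c(T\log T)^{-1/2}\}\ge1/4$;
2. $\inf_{\check\sigma}\sup_{\mathcal P'_s}\Pr(\check\sigma\ne\sigma)\ge c\rho_T$.

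Together with Theorem 3.2, this shows that for $1<s\le2$
$$\inf_{\check\sigma}\sup_{\mathcal P'_s}\Pr(\check\sigma\ne\sigma)\asymp\Big(\frac{\log\log T}{\log T}\Big)^{1/2}.$$
The lower bound uses MA(1) models with one unknown scalar. Unknown coefficient functions and infinite order thus cost only a constant factor.

**Theorem 4.2.** *The minimax probability of mistaking the direction is bounded away from zero*

1. *over $\mathcal P_1'$;*
2. *over Examples 1 and 2 with an unknown constant in $[0,1]$ added to $x_t$.*

The sums bounded in Assumption 3 of Yan, Gao and Peng (2020) involve one derivative and the weight $j$, which corresponds to $s=1$. By part 1, such bounds lie exactly at the threshold. By part 2, Assumption 4 cannot be dropped. An unknown mean hides the direction when it is the BN long-run matrix that becomes singular, even if both candidate filters are known.

## 5 Conclusion

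With Gaussian shocks, the number of nonfundamental roots of a time-varying VMA(∞) is not identified, but its changes can be estimated consistently. Their dates can be estimated faster than the parametric rate. The probability of mistaking their directions vanishes only logarithmically, and no procedure does better in the worst case. The results describe the information in the data asymptotically, and we make no claim about performance in short samples. Exact constants, tangential crossings and the sharpness of part 2 of Theorem 3.2 remain open.

## Appendix A

### A.1 Notation and Mathematical Symbols

**Orders.** We write $X=\tilde O(a)$ if $\|X\|\le\ell^Ca$, uniformly in all time–frequency points and bandwidths involved, outside an event of probability at most $C/T$. Every bandwidth $h=h_k$ satisfies
$$(nh)^{-1}\le n^{-\nu},\qquad h^s\le n^{-1-\nu},\qquad h\le h^{s-1}\le n^{-\nu}.\tag{A.1}$$
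For smooth $\psi$ supported on the unit disc, let
$$U_\psi(p)=\int\psi(q)\{(Z_gZ_g^*)(p+hq)-I_d\}\,dq .$$

**Quantities at a crossing.** Put $B_0=B(p_0)$, $a_i=\partial_iB(p_0)^*\beta$ and $a(q)=q_1a_1+q_2a_2$. Assumption 3 gives $|q\cdot\nabla D(p_0)|\ge c_0\|q\|$ for $q\in\mathbb R^2$.

Since $\partial_iD=\operatorname{tr}(\operatorname{adj}B\,\partial_iB)$, it follows that $\|\operatorname{adj}B_0\|\ge c$. Hence $B_0$ has $d-1$ singular values in $[c,C]$, and $\operatorname{adj}B_0=\omega\gamma\beta^*$ with $c\le|\omega|\le C$. In particular, $\partial_iD(p_0)=\omega a_i^*\gamma$. For $\delta\perp\beta$, $q\in\mathbb R^2$ and $\xi\in\mathbb C^d$, we then have
$$\|B_0^*\delta+a(q)\|\ge c(\|\delta\|+\|q\|),\tag{A.2}$$
$$\|B_0\xi\|+|\operatorname{Re}a_1^*\xi|+|\operatorname{Re}a_2^*\xi|\ge c\|\xi\|.\tag{A.3}$$
In (A.2), the component along $\gamma$ controls $q$, and then $B_0^*\delta$ controls $\delta$. In (A.3), the first term controls the part of $\xi$ orthogonal to $\gamma$. The other two control the rest, because $a_1^*\gamma$ and $a_2^*\gamma$ form a uniformly well-conditioned real basis of $\mathbb C$.

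**Models for the lower bounds.** Take $d=1$ and let $x_0$ be observed too, which only strengthens a lower bound. Let $P_-$ be the law of Example 2. For $0\le\Delta\le\rho_0$, with $\rho_0$ a small constant, let $P_\Delta$ be the law of
$$x_t=\mu_\Delta+(1-\tau_t)\epsilon_t-\tau_te^{-\Delta\varphi(\tau_t)/n}\epsilon_{t-1}$$
in one of three families:

- (I) $\mu_\Delta=0$ and $\varphi=1$.
- (II) $\mu_\Delta=0$ and $\varphi(\tau)=\varphi_0(n(\tau-\frac12))$, where $\varphi_0$ is smooth and $1_{[-2,2]}\le\varphi_0\le1_{[-3,3]}$.
- (III) $\mu_\Delta=\Delta n^{-3/2}$ and $\varphi=0$.

Put $\Lambda=\ell$ for (I) and $\Lambda=1$ otherwise. Each of these models has a single crossing, which is an entry. Indeed, writing $D=a-be^{-\mathrm i\lambda}$, we have $|D|^2=(a-b)^2+4ab\sin^2(\lambda/2)$ and $(a-b)'\le-1$. This also verifies Assumption 3. After the bijection $x_t\mapsto(-1)^tx_t$, the model $P_-$ and family (I) lie in every $\mathcal P_s'$, and family (II) lies in $\mathcal P_1'$.

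Let $t_0=\lfloor T/2\rfloor$ and $x^\circ=(x_t)_{t\ne t_0}$. Let $\Sigma_0$ and $\Sigma_-$ be the covariance matrices of $(x_0,\dots,x_T)$ under $P_0$ and $P_-$. For $d>1$, append independent white noise coordinates. These, and any randomization, can be adjoined to $x^\circ$ without affecting the arguments.

### A.2 Proofs of the Main Results

**Proof of Proposition 2.1.** (1). By the argument principle, $\lambda\mapsto D(\tau,\lambda)$ has winding number $-N(\tau)$. The change in winding number between two dates is the sum of the signs of the Jacobian of $D$ at the zeros between them. That Jacobian is $\operatorname{Im}(\overline{\partial_1D}\,\partial_2D)=-|\partial_2D|^2\operatorname{Re}\kappa_0$.

(2). Multiply the transfer function on the right by $\operatorname{diag}(z,1,\dots,1)$. This only relabels the dates of the first shock. ∎

**Proof of Proposition 2.2.** Extend $B_j$ and $\mu$ to $\mathbb R$, increasing their norms by at most a fixed factor, and define $x_t$ for all integers $t$. Terms with $t\notin[1,T]$ have $|y_t|\ge cn$, so including them changes $J_\phi$ by $O(n^{-2})$ in $L^2$. In case (b), two summations by parts bound the contribution of $\mu$ by $Cn^{-3/2}|1-e^{-\mathrm i\lambda}|^{-2}\le Cn^{-s}$.

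The coefficient of $n^{-1/2}e^{-\mathrm i\lambda u}\epsilon_u$ is
$$\sum_{j\ge0}e^{-\mathrm ij\lambda}\,\phi(y_{u+j})\,B_j(\tau+y_{u+j}/n),\qquad y_{u+j}=y_u+j/n .$$
Use the norm $|\chi|_n^2=n^{-1}\sum_u\|\chi(y_u)\|^2$. Replacing $B_j(\tau+y/n)$ by $B_j(\tau)+yB_j'(\tau)/n$ costs at most $Cn^{-s}\|B_j\|_{C^s}$ in this norm. Taylor's formula gives
$$|\phi(\cdot+j/n)-\phi-(j/n)\phi'|_n\le C\min\{j/n,(j/n)^2\}\le C(j/n)^s,$$
$$|(y\phi)(\cdot+j/n)-y\phi|_n\le C\min\{1,j/n\}\le C(j/n)^{s-1}.$$
Now sum over $j$, using Assumption 2 and $\sum_jjB_je^{-\mathrm ij\lambda}=\mathrm i\,\partial_2B$. ∎

**Proof of Proposition 2.3.** We have $q^\top Qq=|q\cdot\nabla D|^2=|\partial_2D|^2|\mathrm i\kappa_0q_1+q_2|^2$. It follows that $\kappa=|\operatorname{Re}\kappa_0|+\mathrm i\operatorname{Im}\kappa_0$, with $\operatorname{Re}\kappa\ge c$ and $|\kappa|\le C$.

Next, $\partial_if(p_0)\beta=B_0a_i$, and the singular value decomposition gives $B_0^*(B_0B_0^*+\beta\beta^*)^{-1}B_0=I_d-\gamma\gamma^*$. Thus
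$$\zeta^*B_0=(a_1^*-\mathrm i\kappa a_2^*)(I_d-\gamma\gamma^*).$$
Apply Proposition 2.2, using $\beta^*B_0=0$ and $\phi_\kappa'=-\kappa y\phi_\kappa$. Up to a remainder of the stated size,
$$W(\theta_0)=(a_1^*-\mathrm i\kappa a_2^*-\zeta^*B_0)Z_{y\phi_\kappa}=(a_1^*\gamma-\mathrm i\kappa a_2^*\gamma)\,\gamma^*Z_{y\phi_\kappa}.$$
The scalar factor equals $\mathrm i\omega^{-1}\partial_2D\,(\kappa_0-\kappa)$, and $\kappa_0-\kappa=(\sigma-1)\operatorname{Re}\kappa$. ∎

**Proof of Theorem 3.1.** *Detection.* By Proposition 2.2 and Lemma B.2, $J_g(p+hq)=B(p)Z_g(p+hq)+\tilde O(h)$ for $\|q\|\le1$. Hence
$$\hat f_h-f=\tilde O(n^{-\nu}).\tag{A.4}$$
The smallest singular value of $B(p)$ vanishes on $\mathcal Z$ and is at least $c\min\{1,\operatorname{dist}(p,\mathcal Z)\}$. The set in Step 1 therefore contains $\mathcal Z$ and lies within $C\ell^{-2}$ of it. Exactly one $\tilde p$ is chosen for each crossing.

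*Localization.* Fix a crossing and a bandwidth $h$. For $(p,v)$ in the domain of Step 2, put $\xi=B(p)^*v$, $b_i=\partial_iB(p)^*v$ and $b(q)=q_1b_1+q_2b_2$. With all $Z$'s evaluated at $p+hq$,
$$v^*J_g(p+hq)=\{\xi+hb(q)\}^*Z_g+n^{-1}Y+\tilde O(h^s),\qquad Y=b_1^*Z_{yg}+\mathrm ib_2^*Z_{g'}.\tag{A.5}$$
The objective is therefore $\tilde O(h^2)$ at $(p_0,\beta)$, and its square root is everywhere at least $\|\xi\|/2-\tilde O(h)$. From now on let $(p,v)$ be the minimizer, so that $\xi=\tilde O(h)$.

Choose the phase of $v$ so that $\beta^*v\ge0$, and set $\delta=(I_d-\beta\beta^*)v$. We have $\|\xi\|\ge c\|p-p_0\|$ and $c\|\delta\|\le\|B_0^*v\|\le\|\xi\|+C\|p-p_0\|$. Thus
$$\|p-p_0\|+\|v-\beta\|\le C\|\xi\|.\tag{A.6}$$
In particular, $p$ is an interior point and $b_i-a_i=\tilde O(h^{s-1})$.

*Linearization.* The first-order conditions give
$$\hat f_h(p)v=\tilde O(h^2),\qquad\int\partial_iK(q)\,|v^*J_g(p+hq)|^2\,dq=0\quad(i=1,2).$$
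Because $\int yg^2=\int gg'=0$, Lemma B.2 shows that the kernel averages of $Z_g\bar Y$ are $\tilde O(1/(nh))$. Insert (A.5) and $J_g=B_0Z_g+\tilde O(h)$ in the first condition to obtain
$$B_0\xi=-h\sum_jB_0U_{q_jK}(p)\,b_j+\tilde O\Big(\frac{\|\xi\|}{nh}+\frac1{n^2h}+h^s\Big).\tag{A.7}$$
For the second condition, (A.5) gives
$$|v^*J_g|^2=|\{\xi+hb(q)\}^*Z_g|^2+2n^{-1}\operatorname{Re}\big[\{\xi+hb(q)\}^*Z_g\bar Y\big]+\tilde O(n^{-2}+h^{1+s}).$$
Also, $\int\partial_iK(q)\|\xi+hb(q)\|^2dq=-2h\operatorname{Re}b_i^*\xi$. Dividing by $2h$ yields
$$\operatorname{Re}b_i^*\xi=\frac h2\sum_{j,l}b_j^*\,U_{q_jq_l\partial_iK}(p)\,b_l+\tilde O\Big(\frac{\|\xi\|}{nh}+\frac1{n^2h}+h^s\Big).\tag{A.8}$$

By (A.1), both remainders are $\tilde O\{n^{-\nu}(\|\xi\|+n^{-1})\}$. Since $hU_\psi=\tilde O(1/n)$, replacing $b_i$ by $a_i$ costs no more. Now (A.3) gives $\xi=\tilde O(1/n)$, and (A.6) gives the same order for $p-p_0$ and $v-\beta$.

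As $\partial_iU_\psi=-h^{-1}U_{\partial_i\psi}$, replacing $hU_\psi(p)$ by $hU_\psi(p_0)$ costs $\tilde O(n^{-1-\nu})$. Moreover, $\xi=B_0^*\delta+a(p-p_0)+\tilde O(n^{-s})$. Therefore
$$\Gamma(\hat p_k-p_0,\delta_k)=\Xi_k+\tilde O(n^{-1-\nu}).\tag{A.9}$$
Here $\Gamma$ is the composition of the real-linear maps in (A.2) and (A.3), so it is bounded below. The term $\Xi_k$ is a bounded linear function of finitely many matrices $h_kU_\psi(p_0)$. Neither $\Gamma$ nor this linear function depends on $k$.

*Averaging.* Up to $O(n^{-3})$, the average of $h_kU_\psi(p_0)$ over $k$ is the quadratic form of Lemma B.1 with
$$S(p)=m^{-1}\sum_kh_k^{-1}\psi\{(p-p_0)/h_k\}.$$
This function satisfies
$$\|S\|_2^2\le Cm^{-2}\sum_{k,k'}2^{-|k-k'|}\le C/\ell,\qquad\|S\|_\infty\le Cn^{1-\nu}.$$
Put $\bar\delta=m^{-1}\sum_k\delta_k$ and average (A.9). With probability at least $1-Ce^{-\eta}$,
$$\|\hat p-p_0\|+\|\bar\delta\|\le C\{\eta/(T\ell)\}^{1/2}.$$
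Finally, $m^{-1}\sum_k\hat v_k\hat v_k^*=\beta\beta^*+\bar\delta\beta^*+\beta\bar\delta^*+\tilde O(n^{-2})$. Since $\beta\beta^*$ has spectral gap one, the bound for $\hat\beta$ follows. The number of crossings is bounded, so a union bound completes the proof. ∎

**Proof of Theorem 3.2.** (1). Apply Theorem 3.1 with $\eta=\log\ell$. By (A.4), the estimates of $Q$, $f(p_0)$ and $\partial_if(p_0)$ have errors $O(r^{s-1})+\tilde O(n^{-\nu}r^{-2})=o(1/\ell)$. The decision is unchanged when $\hat\beta$ and $\hat\zeta$ are multiplied by a common phase. We may therefore work on the event $d_T(\hat\theta,\theta_0)\le C_*\rho_T$, whose complement has probability at most $C/\ell$.

At an entry, an error requires $|W(\theta_0)|>1/\ell$. By Proposition 2.3, this has probability at most $C\ell^2n^{2-2s}$.

Now consider an exit. Write $\theta=(p_0+q/n,\ \beta+\delta/n,\ \kappa',\zeta')$ and $V(\theta)=e^{\mathrm iq_2n\tau_0}W(\theta)$. Note that
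$$e^{\mathrm iq_2n\tau_0}J_\phi(p_0+q/n)=J_{\phi^q}(p_0),\qquad\phi^q(y)=\phi(y-q_1)e^{-\mathrm iq_2y}.$$
Fix a small $d_T$-ball around $\theta_0$. On this ball, every derivative of $V$ in the real coordinates of $(q,\delta,\kappa',\zeta')$ is a finite sum of terms $n\beta^*J_\chi(p_0)$ and $u^*J_\chi(p_0)$. Here $u$ is bounded and $\chi$ ranges over a bounded set of Schwartz functions. Such terms have bounded second moments, by Proposition 2.2 and $\beta^*B_0=0$. Sobolev's inequality then gives $EG^2\le C$, where $G$ is the supremum of $\|\nabla V\|$ over the ball.

An error implies
$$|W(\theta_0)|\le\ell^{-1}+2C_*\rho_TG.\tag{A.10}$$
By Proposition 2.3, the real or the imaginary part of $W(\theta_0)$ has variance in $[c,C]$. Call it $X$. Regress the Gaussian field $\nabla V$ on $X$. The regression coefficients are bounded, so $G\le C|X|+G'$, where the supremum $G'$ of the residual field is independent of $X$ and $EG'^2\le C$. For large $T$, (A.10) then implies $|X|\le C(\ell^{-1}+\rho_TG')$. Since $X$ has a bounded density, this has probability at most $C\rho_T$.

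(2). The point $(\tau_0,-\lambda_0)$ is now a different crossing, so $|e^{2\mathrm i\lambda_0}-1|\ge c$. Summation by parts gives $E(\gamma^*Z_{y\phi_\kappa})^2=O(1/n)$. Hence $X=(\operatorname{Re}W(\theta_0),\operatorname{Im}W(\theta_0))$ has covariance at least $cI_2$. Repeating the last argument with this $X$ gives the bound $CE(\ell^{-1}+\rho_TG')^2\le C\rho_T^2$.

(3). Up to (A.10), the proofs use only independence, second moments and sub-Gaussian tails. We have $\Pr(G>\rho_T^{-1/3})\le C\rho_T^{2/3}$. The leading term in Proposition 2.3 is a sum of independent variables with coefficients $O(n^{-1/2})$. Apply the Berry–Esseen theorem to its real or imaginary part, and Chebyshev's inequality to $R$. This gives $\Pr\{|W(\theta_0)|\le C\rho_T^{2/3}\}\le C\rho_T^{2/3}$. ∎

**Proof of Theorem 4.1.** (1). In Example 2, replace $\tau_t\epsilon_t$ by $\tau_te^{-\Delta/n}\epsilon_t$. The crossing date moves by at least $\Delta/(5n)$. The matrix that maps shocks to data changes by a matrix $F$ with $\|F\|_{op}\le\Delta/n$. By Lemma B.3, $\|\Sigma_-^{-1/2}F\|^2\le C\Delta^2\ell$.

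Take $\Delta=c\ell^{-1/2}$ with $c$ small. Under the new model, the covariance of $\Sigma_-^{-1/2}x$ is within $Cc$ of the identity in Frobenius norm. By Pinsker's inequality, the two laws are within $1/2$ in total variation. Under one of them, any estimator errs by at least $\Delta/(10n)$ with probability at least $1/4$.

(2). Apply Lemma B.4 to family (I), with $\mathcal E=\{\check\sigma=1\}$ and $\rho=\rho_T/(2\sqrt{C_1})$. Either some $P_\Delta$ has error probability above $\alpha_0\ell^{-1/4}\ge\rho_T$, or $P_-$ has error probability at least $c\rho_T$. ∎

**Proof of Theorem 4.2.** Apply Lemma B.4 with $\rho=\rho_0$ to family (II) for part 1, and to family (III) for part 2. The maximal error probability is at least $\min\{\alpha_0e^{-C_1\rho_0^2},c\rho_0\}$. ∎

## Appendix B

### B.1 Preliminary Lemmas

**Lemma B.1.** *Let $\phi,\chi\in\{g,yg,g'\}$. Then $EZ_\phi Z_\chi^*=\{\int\phi\chi+O(n^{-3})\}I_d$. For any bounded function $S(p)$ and any $\eta\ge1$, with probability at least $1-Ce^{-\eta}$,*
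$$\Big\|\int S(p)\{Z_\phi Z_\chi^*-EZ_\phi Z_\chi^*\}(p)\,dp\Big\|\le C\Big(\frac{\sqrt\eta\,\|S\|_2}n+\frac{\eta\,\|S\|_\infty}{n^2}\Big).$$

**Lemma B.2.** *For $\phi,\chi$ as above and any fixed smooth $\psi$ supported on the unit disc, $Z_\phi=\tilde O(1)$, $R_g=\tilde O(n^{-s})$, and*
$$\int\psi(q)\Big\{(Z_\phi Z_\chi^*)(p+hq)-I_d\int\phi\chi\Big\}\,dq=\tilde O\Big(\frac1{nh}\Big).$$

**Lemma B.3.** *The following hold for large $T$.*

1. *Under $P_0$, $(\epsilon_0,\dots,\epsilon_{T-1})^\top=Hx^\circ$ for an invertible matrix $H$. If $H_t$ is the column multiplying $x_t$ and $\mathbf 1$ is the vector of ones, then*
$$\|H\|_{op}\le Cn,\qquad\|H_t\|^2\le\frac{CT}{n+|t-t_0|},\qquad\|H\mathbf 1\|^2\le Cn^3,\qquad\|H^\top H\|\le CT.$$
2. *$\Sigma_-=\Sigma_0+\Pi/T$, where $\Pi_{tu}=1\{|t-u|=1\}$. Moreover,*
$$\Sigma_-\ge I/T,\qquad\Sigma_-\ge\Sigma_0/3,\qquad\operatorname{Var}_-(x_{t_0}\mid x^\circ)\ge c/n,\qquad\operatorname{tr}\Sigma_-^{-1}\le CT\ell.$$

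**Lemma B.4.** *There are $\rho_0,\alpha_0,c,C_1>0$ with the following property in each of the families (I)–(III). If $0<\rho\le\rho_0$ and an event $\mathcal E$ satisfies $P_\Delta(\mathcal E^c)\le\alpha_0e^{-C_1\rho^2\Lambda}$ for all $\Delta\in[0,\rho]$, then $P_-(\mathcal E)\ge c\rho$.*

### B.2 Proofs of the Preliminary Lemmas

**Proof of Lemma B.1.** The expectation is $n^{-1}\sum_u(\phi\chi)(y_u)I_d$, so the first claim follows from Poisson summation.

For the second we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $e$ has independent centred coordinates of bounded sub-Gaussian norm, then with probability at least $1-2e^{-\eta}$,
$$|e^\top Ae-Ee^\top Ae|\le C(\sqrt\eta\,\|A\|+\eta\|A\|_{op}).$$
We apply it to the real and imaginary parts of each entry. The relevant matrix is
$$A_{uv}=n^{-1}\int\phi(y_u)\chi(y_v)\hat S(\tau,u-v)\,d\tau,\qquad\hat S(\tau,j)=\int S(\tau,\lambda)e^{-\mathrm ij\lambda}d\lambda .$$
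By Cauchy–Schwarz, $|A_{uv}|^2\le Cn^{-3}\int_{|T\tau-u|\le n}|\hat S(\tau,u-v)|^2d\tau$. Summing over $v$ by Parseval's identity, and then over $u$, gives $\|A\|^2\le Cn^{-2}\|S\|_2^2$.

For any sequence $(\alpha_u)$, Parseval's identity also gives
$$\int\Big|n^{-1/2}\sum_u\phi(y_u)e^{-\mathrm i\lambda u}\alpha_u\Big|^2dp\le C\|\alpha\|^2/T,$$
and likewise for $\chi$. Hence $\|A\|_{op}\le C\|S\|_\infty/T$. ∎

**Proof of Lemma B.2.** At a fixed $p$, the first two bounds follow from sub-Gaussian tails and Proposition 2.2. The third follows from Lemma B.1 with $S=h^{-2}\psi\{(\cdot-p)/h\}$. In each case the failure probability can be made smaller than any fixed power of $1/T$. All three fields are Hölder continuous in $p$ with exponent $s-1$, and their Hölder constants have expectations bounded by a power of $T$. Markov's inequality and a union bound over a grid of polynomial size give uniformity. ∎

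**Proof of Lemma B.3.** (1). The observations before $t_0$ determine $\epsilon_0,\dots,\epsilon_{t_0-1}$ by forward recursion. Those after $t_0$ determine the remaining shocks by backward recursion. Thus $H$ has two diagonal blocks. Up to sign and reversal of time, each is lower triangular of size $k\in\{\lfloor T/2\rfloor,\lceil T/2\rceil\}$, with
$$H_{ut}=\frac1{1-\tau_t}\prod_{v=t+1}^u\frac v{T-v},\qquad0\le t\le u<k .$$
Let $L_t=T/(n+k-t)$, which increases in $t$ and lies in $[1,n]$, and let $j=u-t$. We have $v/(T-v)\le e^{-(k-v)/T}$. Since $k-t\ge j$ and $j^2\ge jn-T/4$,
$$0\le H_{ut}\le2e^{-j(k-t)/(2T)}\le3e^{-j/(4L_t)}.$$
The entries of row $t$, or of column $t$, therefore have sum and sum of squares at most $CL_t$. The first three bounds follow from Schur's test and $\sum_tL_t^2\le Cn^3$.

For $t\le t'\le u$ we have $H_{ut}\le H_{ut'}H_{t't}$, so $(H^\top H)_{tt'}\le CL_{t'}H_{t't}$. Hence $\|H^\top H\|^2\le C\sum_tL_t^3\le CT^2$.

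(2). The diagonals of $\Sigma_0$ and $\Sigma_-$ agree. Their $(t-1,t)$ entries are $-(1-\tau_{t-1})\tau_t$ and $-\tau_{t-1}(1-\tau_t)$, which proves the identity. The row sums of $\Sigma_-$ equal $(1-2\tau_t)^2+1/T$ for $0<t<T$, and $1$ at the two ends. Therefore
$$v^\top\Sigma_-v\ge\sum_{t=1}^T\tau_{t-1}(1-\tau_t)(v_t-v_{t-1})^2+\|v\|^2/T .\tag{B.1}$$
This gives $\Sigma_-\ge I/T$, and then $\Sigma_0\le\Sigma_-+2I/T\le3\Sigma_-$.

The conditional variance is the minimum of $v^\top\Sigma_-v$ subject to $v_{t_0}=1$. If $v_t\ge1/2$ throughout $[t_0,t_0+n]$, the last term of (B.1) is at least $c/n$. Otherwise the first term is at least $c/n$, by Cauchy–Schwarz.

Finally, eigenvalue interlacing gives
$$\operatorname{tr}\Sigma_-^{-1}\le T+\operatorname{tr}\{\operatorname{Var}_-(x^\circ)^{-1}\}\le T+3\|H\|^2\le CT\ell .\qquad∎$$

**Proof of Lemma B.4.** Each $P_\Delta$ is supported on a hyperplane. We first compare the laws of $x^\circ$, and then show that these hyperplanes sweep out a set of $P_-$-probability of order $\rho$.

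*Comparison of the laws of $x^\circ$.* In families (I) and (II), $Hx^\circ=(I+HF)\epsilon$ under $P_\Delta$. Row $t$ of $F$ has at most one nonzero entry, which lies in column $t-1$ and has size at most $\Delta\varphi(\tau_t)/n$. By Lemma B.3,
$$\|HF\|_{op}\le C\Delta,\qquad\|HF\|^2\le C\Delta^2\sum_t\frac{\varphi(\tau_t)^2}{n+|t-t_0|}\le C\Delta^2\Lambda .$$
Let $1+e_j$ be the eigenvalues of the covariance of $Hx^\circ$. For small $\rho_0$, we have $|e_j|\le1/4$ and $\sum_je_j^2\le C\Delta^2\Lambda$. The laws of $x^\circ$ therefore satisfy
$$E_\Delta\Big(\frac{dP_0}{dP_\Delta}\Big)^2=\prod_j\frac{1+e_j}{\sqrt{1+2e_j}}\le e^{C_1\Delta^2\Lambda}.$$
In family (III), the left side equals $\exp(\Delta^2n^{-3}\|H\mathbf 1\|^2)$ and obeys the same bound. By Cauchy–Schwarz, for any event $\mathcal F$ determined by $x^\circ$,
$$P_0(\mathcal F)^2\le e^{C_1\Delta^2\Lambda}P_\Delta(\mathcal F).\tag{B.2}$$

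Under $P_-$, the covariance of $Hx^\circ$ is $I+H\Pi^\circ H^\top/T\ge I/3$, where $\Pi^\circ$ is $\Pi$ without row and column $t_0$. Also $\|H\Pi^\circ H^\top\|\le2\|H^\top H\|\le CT$. The Kullback–Leibler divergence of the $P_-$-law of $x^\circ$ from its $P_0$-law is thus bounded. The entropy inequality yields
$$P_-(\mathcal F)\le C/\log\{1/P_0(\mathcal F)\}.\tag{B.3}$$

*The hyperplanes.* Put $w_t=\binom Tt/\binom T{t_0}$ and $X=\sqrt n\sum_tw_tx_t$, so that $(x^\circ,X)$ is equivalent to the data. We use three properties of the weights: $w_t(1-\tau_t)=w_{t+1}\tau_{t+1}$; $w_t\le Ce^{-c(t-t_0)^2/T}$; and $w_t\ge c$ for $|t-t_0|\le n$.

Define $\Psi_{t_0}=0$ and $\Psi_t-\Psi_{t-1}=\varphi(\tau_t)/n$. In (I) and (II), the first property gives $\sum_tw_te^{\Delta\Psi_t}x_t=0$ under $P_\Delta$. Equivalently,
$$X=X_\Delta(x^\circ):=\sqrt n\sum_{t\ne t_0}w_t(1-e^{\Delta\Psi_t})x_t .$$
In (III), $X=X_\Delta:=\Delta n^{-1}\sum_tw_t$ under $P_\Delta$. In every case $X_0=0$.

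*Behaviour under $P_-$.* Since $\Sigma_0w=0$, Lemma B.3 gives
$$c\le\operatorname{Var}_-(X\mid x^\circ)\le\operatorname{Var}_-(X)\le2n\|w\|^2/T\le C .$$
In (I) and (II), the derivative $\partial_\Delta X_\Delta$ at $\Delta=0$ is centred Gaussian with variance at least $nT^{-1}\sum_tw_t^2\Psi_t^2\ge c$. For $j=1,2$, put $\chi_j(u)=u^je^{\Delta u}$. Since $|\Psi_t-\Psi_{t-1}|\le1/n$,
$$\operatorname{Var}_-(\partial_\Delta^jX_\Delta)\le n\sum_{t<T}w_t^2\{\chi_j(\Psi_t)-\chi_j(\Psi_{t+1})\}^2+\frac{2n}T\sum_tw_t^2\chi_j(\Psi_t)^2\le C .$$
In particular, $E_-\int_0^{\rho_0}|\partial_\Delta^2X_\Delta|\,d\Delta\le C\rho_0$. For suitable $c,C$ and small $\rho_0$, it follows that with $P_-$-probability at least $3/4$,
$$|E_-(X\mid x^\circ)|\le C\qquad\text{and}\qquad c\le|\partial_\Delta X_\Delta(x^\circ)|\le C\ \text{ on }[0,\rho_0].\tag{B.4}$$
The same is true in (III), where the derivative is a constant of order one.

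*Conclusion.* Let $\mathcal F_\Delta=\{x^\circ:(x^\circ,X_\Delta(x^\circ))\notin\mathcal E\}$, so that $P_\Delta(\mathcal F_\Delta)=P_\Delta(\mathcal E^c)$. By (B.2), $P_0(\mathcal F_\Delta)\le\sqrt{\alpha_0}$. By (B.3), $P_-(\mathcal F_\Delta)\le1/8$ for small $\alpha_0$.

By Fubini's theorem and Markov's inequality, with $P_-$-probability at least $3/4$ the set $\{\Delta\in[0,\rho]:x^\circ\notin\mathcal F_\Delta\}$ has length at least $\rho/2$. This event and (B.4) hold together with probability at least $1/2$. When they do, $\Delta\mapsto X_\Delta(x^\circ)$ is monotone, and the section $\{X:(x^\circ,X)\in\mathcal E\}$ contains a subset of $[-C,C]$ of length at least $c\rho/2$. The conditional density of $X$ is bounded below on $[-C,C]$. Hence $P_-(\mathcal E)\ge c\rho$. ∎
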